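# BANDWIDTH SELECTION FOR THE TWO-POINT CORRELATION FUNCTION UNDER STRONG AND LONG-RANGE CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jang and Loh (2017) derived the asymptotic mean squared error (AMSE) of the Landy-Szalay estimator of the two-point correlation function (2PCF), and a fifth-root bandwidth rule, assuming that the 2PCF tends to zero. We replace this assumption by weak dependence given a smooth random background, whose correlations may decay arbitrarily slowly. For a twice continuously differentiable 2PCF and growing convex windows in dimension $d=2$ or $3$, the AMSE has two further terms. Under nondegeneracy conditions, the best small bandwidth is asymptotic to the root of a quintic. If the background correlations decay like $r^{-\gamma}$ with $\gamma>2d/5$ and the leading bias is nonzero, a corrected fifth-root rule is optimal and a plug-in version attains the same error. The threshold is sharp. For $\gamma\le 2d/5$ there are log-Gaussian Cox models among which no selector estimates the optimal bandwidth consistently, and for small $\gamma$ the fifth-root rule can lose an arbitrarily large factor.

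**Key words and phrases:** Bandwidth selection, Cox process, Landy-Szalay estimator, long-range dependence, two-point correlation function.

## 1. Introduction

Galaxies cluster strongly and over long distances. Their two-point correlation function $\xi$ is often described by a power law $r^{-\gamma}$ with $\gamma$ below 2, which is neither small at short range nor integrable in three dimensions. Estimates of $\xi$ count the pairs of points whose separation falls in a bin, and their accuracy depends on the half-width $h$ of that bin.

Theorem 1 of Jang and Loh (2017) expresses the mean squared error (MSE) of the Landy-Szalay estimator in a window $W$ as a sum of terms of orders $h^4$ and $(|W|h)^{-1}$. This gives a bandwidth proportional to $|W|^{-1/5}$, which we call the fifth-root rule. The theorem assumes $\xi=o(1)$, although the rule is applied to a power law with $\gamma=1.6$.

Other work allows stronger clustering. Heinrich and Klein (2014) obtained covariances and normal limits of kernel estimators under Brillinger mixing, which requires an integrable $\xi$; see also Biscio and Lavancier (2016). Keihänen et al. (2019) approximated the covariance of the Landy-Szalay estimator with a finite random catalog, neglecting correlations between disjoint pairs. The constant $v$ below agrees with their Poisson terms. Bernstein (1994) and Hui and Gaztañaga (1999) expanded the bias caused by estimating the intensity, known as the integral constraint. Guan (2007) proposed cross-validation, while Baddeley, Davies and Hazelton (2025) and Florakis et al. (2026) treated distances near zero.

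When $\xi$ is not integrable, the largest part of the MSE may not depend on $h$, so a first-order variance or limit law does not locate the best bandwidth. Our aim is an expansion that is precise enough to do so, with the randomness of all denominators taken into account. We know of no earlier result of this kind for the 2PCF.

Sections 1.1 and 1.2 give the setting and the related theory for densities. Section 2 derives the AMSE and the optimal bandwidth. Section 3 evaluates them for a power-law model. Section 4 considers selection of the bandwidth from data, and Section 5 summarizes. One technical derivation is given at the end, under Supplementary Materials.

### 1.1. Pair counts in spatial point patterns

Let $N$ be a simple, stationary and isotropic point process in $\mathbb R^d$, $d\in\{2,3\}$, with intensity $\lambda$ and pair correlation function $g=1+\xi$. We observe its points $D$ in $W=nW_1$, where $W_1$ is compact and convex with volume one and $n\to\infty$. The random catalog $R$ is an independent Poisson process on $W$ with intensity $\lambda_R$. The sizes of $D$ and $R$ are $N_D$ and $N_R$.

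Fix $r_0>0$ and write $\xi_0=\xi(r_0)$ and $g_0=g(r_0)$. Let $k_h(x,y)=1\{||x-y|-r_0|\le h\}$. Summing $k_h$ over ordered pairs of distinct points of $D\times D$, $D\times R$ and $R\times R$ gives $DD$, $DR$ and $RR$. Dividing these by $N_D(N_D-1)$, $N_DN_R$ and $N_R(N_R-1)$ gives $DD^*$, $DR^*$ and $RR^*$. The estimator of Landy and Szalay (1993) is
$$\hat\xi_h=\frac{DD^*-2DR^*+RR^*}{RR^*},$$
which we set to zero if $N_D<2$ or $RR=0$. Put $\mathrm{MSE}(h)=\mathsf E(\hat\xi_h-\xi_0)^2$.

We write $X=O_{L^p}(a)$ for $\|X\|_p=O(a)$, and similarly $o_{L^p}$. The letter $K$ denotes constants. The area of the unit sphere is $s_d$, and $\mathrm d\omega$ is the uniform probability measure on it.

### 1.2. Bandwidth selection for dependent data

Hall, Lahiri and Truong (1995) studied kernel density estimation for functions of a Gaussian sequence. They found that the bandwidth for independent data remains a good choice well into the long-range regime, with boundaries set by the order of the kernel and not by summability of the covariances. The thresholds found below are spatial counterparts of that phenomenon. Our problem also involves pairs that share points, local interaction, edge effects and random normalization. The last of these is responsible for the loss of efficiency in Theorem 2(c).

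## 2. AMSE for the 2PCF

The variance of a pair count involves product densities beyond the second, so conditions on them are needed. Let $\mathcal B$ be a $\sigma$-field, called the background, with $R$ independent of $(N,\mathcal B)$. Suppose that, given $\mathcal B$, the process $N$ has factorial cumulant densities $c_1,c_2,\ldots$. Put
$$\Lambda(x)=c_1(x)/\lambda,\qquad G(x,y)=\{c_1(x)c_1(y)+c_2(x,y)\}/\lambda^2 .$$
We take jointly measurable versions with $\mathsf E\Lambda(x)=1$ and $\mathsf EG(x,y)=g(|x-y|)$. Let $I\subset[r_0/2,3r_0/2]$ be a closed interval with $r_0$ in its interior.

**(C1)** For every $p$, the norms $\|\Lambda(x)\|_p$ and $\|1/\Lambda(x)\|_p$ are bounded in $x$. There is a nonincreasing $\phi$ on $(0,\infty)$ with $\int_{\mathbb R^d}\phi(|x|)\,\mathrm dx<\infty$ such that, for all $k\ge2$ and $p$,
$$\|c_k(x_1,\ldots,x_k)\|_p\le K_{k,p}\sum_\tau\prod_{ij\in\tau}\phi(|x_i-x_j|),$$
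where $\tau$ runs over the trees on $\{1,\ldots,k\}$.

**(C2)** The function $g$ is twice continuously differentiable on $I$.

**(C3)** The map $s\mapsto H_s(x,\omega)=G(x,x+s\omega)-g(s)$ from $I$ to $L^4$ has three continuous derivatives, bounded uniformly in $(x,\omega)$. There is a bounded function $\psi$, decreasing to zero, such that
$$\Big\|\int_SF\,\mathrm dx\Big\|_4^2\le\int_S\int_S\psi(|x-y|)\,\mathrm dx\,\mathrm dy$$
for all Borel $S\subset W$, whenever $F$ is $\Lambda-1$ or $\partial_s^jH_s(\cdot,\omega)$, $0\le j\le3$.

The law of $N$ may depend on $n$, as it does when $\xi=o(1)$. We then require $\phi$, $\psi$, all constants, the bounds on $g'$ and $g''$, and the modulus of continuity of $g''$ to be uniform in $n$. We also require $\lambda$ and $\lambda_R$ to stay in a compact subset of $(0,\infty)$.

The tree bound in (C1) is an inequality version of the hierarchical model of astronomy (Fry (1984)), and it permits a pole at the origin. Condition (C3) imposes no rate of decay. Define
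$$\epsilon^2=\int_0^1u^{d-2}\psi(nu)\,\mathrm du,\qquad \epsilon_0^2=\int_0^1u^{d-1}\psi(nu)\,\mathrm du,\qquad \eta^2=\frac1{|W|h},$$
so that $\epsilon_0\le\epsilon\to0$. The following derivation holds along any sequence with $n\to\infty$, $h\to0$ and $h\ge|W|^{-1/2}$.

We first separate the counting noise from the background. Let $Q_h=\iint_{W^2}k_h$ and $\bar\Lambda=|W|^{-1}\int_W\Lambda$, and put
$$t_1=\frac1{Q_h}\iint_{W^2}k_hG,\qquad t_2=\frac1{Q_h}\iint_{W^2}k_h(x,y)\Lambda(x),\qquad \Xi_h=\frac{t_1}{\bar\Lambda^2}-\frac{2t_2}{\bar\Lambda}+1 .$$
We show in the Supplementary Materials that, for every $p$,
$$\hat\xi_h=\Xi_h+M_h+O_{L^p}(\eta^2),\qquad \mathsf E(M_h\mid\mathcal B)=0,\qquad M_h=O_{L^p}(\eta),\tag{2.1}$$
and that, whenever $h'/h\to1$,
$$\mathsf E(M_hM_{h'})=\{v+o(1)\}\eta^2,\qquad v=\frac1{s_dr_0^{d-1}}\left\{\frac{g_0}{\lambda^2}+\frac2{\lambda\lambda_R}+\frac{(1-\xi_0)^2}{\lambda_R^2}\right\}.\tag{2.2}$$

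Next we control the edge effects. For $0\le s\le2r_0$, let $W_{s\omega}=W\cap(W-s\omega)$ and
$$w(s)=\int\frac{|W_{s\omega}|}{|W|}\,\mathrm d\omega,\qquad \langle F\rangle_s=\frac1{|W|w(s)}\int\!\!\int_{W_{s\omega}}F(x,\omega)\,\mathrm dx\,\mathrm d\omega .$$
By convexity, $W_{s\omega}$ and $W_{s'\omega}$ differ by a set $S$ that meets each line parallel to $\omega$ in length at most $|s-s'|$. The projection of $S$ along $\omega$ has diameter $O(n)$. Projection does not increase distances and $\psi$ is monotone, so
$$|S|=O(|s-s'|n^{d-1}),\qquad \iint_{S^2}\psi=O(|s-s'|^2n^{2d-2}\epsilon^2).$$
Also $\iint_{W^2}\psi=O(n^{2d}\epsilon_0^2)$ and $w(0)=1$. For the fields $F$ of (C3) it follows that
$$w(s)-w(s')=O\Big(\frac{|s-s'|}n\Big),\quad \langle F\rangle_s=O_{L^4}(\epsilon_0),\quad \langle F\rangle_s-\langle F\rangle_{s'}=O_{L^4}\Big(\frac{\epsilon|s-s'|}n\Big).\tag{2.3}$$

Let $\pi_h$ be the probability measure on $[r_0-h,r_0+h]$ with density proportional to $s^{d-1}w(s)$. Put $\Gamma(s)=g(s)+\langle H_s\rangle_{r_0}$. Polar coordinates and (2.3) give $Q_h\sim2hs_dr_0^{d-1}|W|$ and
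$$t_1=\int\Gamma\,\mathrm d\pi_h+O_{L^4}(h\epsilon/n),\qquad t_2=\langle\Lambda\rangle_{r_0}+O_{L^4}(h\epsilon/n).$$
The first two moments of $s-r_0$ under $\pi_h$ are $(d-1)h^2/(3r_0)$ and $h^2/3$, up to $O(h^3+h^2/n)$. Accordingly, define
$$\mathcal Af=\frac{f''(r_0)}6+\frac{(d-1)f'(r_0)}{3r_0},\quad B=\mathcal Ag,\quad \tilde B=\frac{\mathcal A\Gamma}{\bar\Lambda^2},\quad \Xi=\frac{\Gamma(r_0)}{\bar\Lambda^2}-\frac{2\langle\Lambda\rangle_{r_0}}{\bar\Lambda}+1 .$$
We apply Taylor's theorem separately to $g$ and to $\Gamma-g$, whose first three derivatives are $O_{L^4}(\epsilon_0)$. By (C1) and Jensen's inequality, $1/\bar\Lambda$ has bounded moments of all orders. Hölder's inequality then yields
$$\Xi_h=\Xi+h^2(\tilde B+\delta_h\bar\Lambda^{-2})+O_{L^3}(h^3\epsilon+h\epsilon/n),\tag{2.4}$$
where $\delta_h=o(1)$ is nonrandom.

The variables
$$X_0=\bar\Lambda-1,\quad X_1=\langle\Lambda\rangle_{r_0}-1,\quad X_2=\Gamma(r_0)-g_0,\quad X_3=\mathcal A\Gamma-B$$
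have mean zero and are $O_{L^4}(\epsilon_0)$. Expanding the ratios, as in Bernstein (1994), gives $\Xi-\xi_0=\Delta_1+\Delta_2+\Delta_3$ with
$$\Delta_1=X_2-2X_1-2\xi_0X_0,\qquad \Delta_2=(3g_0-2)X_0^2+2X_0X_1-2X_0X_2.\tag{2.5}$$
Here $|\Delta_3|$ is at most $\sum_{i\le2}|X_i|^3$ times a variable with bounded moments of all orders. Thus $\mathsf E(\Xi-\xi_0)=O(\epsilon_0^2)$. The corresponding first-order bounds show that $\Xi-\xi_0$, $\tilde B-B$ and $\bar\Lambda^{-2}-1$ are $O_{L^3}(\epsilon_0)$. Hence
$$V=\mathsf E(\Xi-\xi_0)^2,\qquad b=2\,\mathsf E\{(\Xi-\xi_0)\tilde B\}\tag{2.6}$$
are $O(\epsilon_0^2)$, and so is $\mathsf E\{(\Xi-\xi_0)\bar\Lambda^{-2}\}$. Neither $V$ nor $b$ depends on $h$. From (2.4),
$$2\,\mathsf E\{(\Xi-\xi_0)(\Xi_h-\Xi)\}=bh^2+o(h^2\epsilon^2)+O(h\epsilon^2/n),$$
$$\mathsf E(\Xi_h-\Xi)^2=B^2h^4+o(h^4+h^2\epsilon^2).$$
The edge term is negligible because $d\le3$:
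$$h\epsilon^2/n=\epsilon^{2/3}(h^2\epsilon^2)^{2/3}(n^3h)^{-1/3}\le\epsilon^{2/3}(h^2\epsilon^2+\eta^2).$$
Finally, $M_h$ is orthogonal to $\Xi_h-\xi_0$, which tends to zero in $L^2$. So (2.1) and (2.2) give
$$\mathrm{MSE}(h)=\mathsf E(\Xi_h-\xi_0)^2+\{v+o(1)\}\eta^2.\tag{2.7}$$
This proves part (a) of our main result.

**Theorem 1.** *Assume (C1)–(C3).*

*(a) As $n\to\infty$ and $h\to0$ with $h\ge|W|^{-1/2}$,*
$$\mathrm{MSE}(h)=V+bh^2+B^2h^4+\frac v{|W|h}+o\Big(h^4+h^2\epsilon^2+\frac1{|W|h}\Big),\tag{2.8}$$
*where $V$ and $b$ are given by (2.6) and are $O(\epsilon_0^2)$.*

*(b) Suppose also that $\liminf|B|>0$ and $\epsilon^2=O(|b|+|W|^{-2/5})$. Let $h_{opt}$ minimize the MSE over $[|W|^{-1/2},h_*]$, where $h_*$ is a sufficiently small constant. Then $h_{opt}\sim\tilde h$, the unique positive root of*
$$4B^2h^5+2bh^3=v/|W|.\tag{2.9}$$
*In particular, the fifth-root bandwidth*
$$h_\circ=\left(\frac v{4B^2|W|}\right)^{1/5}\tag{2.10}$$
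*satisfies $h_{opt}\sim h_\circ$ if and only if $b=o(|W|^{-2/5})$.*

*Proof of (b).* The left side of (2.9) is increasing wherever it is positive, so the root is unique. Since $b\to0$, we have $\tilde h\to0$ and, eventually, $\tilde h\ge|W|^{-1/3}$. For small $h_*$ and large $n$, (2.8) gives $\mathrm{MSE}(h)\ge B^2h^4/2-O(\epsilon^2)$ throughout the range. As $\mathrm{MSE}(h_\circ)\to0$, it follows that $h_{opt}\to0$.

Let $f(h)=bh^2+B^2h^4+v\eta^2$, and let $f^+$ be the same expression with $|b|$ in place of $b$. Since $h^2|W|^{-2/5}\le h^4+\eta^2$, the remainder in (2.8) is $o\{f^+(h)\}$. Therefore
$$f(h_{opt})-f(\tilde h)\le o\{f^+(h_{opt})+f^+(\tilde h)\}.\tag{2.11}$$
Write $f(u\tilde h)=a_1u^2+a_2u^4+a_3/u$. By (2.9), $a_3=2a_1+4a_2$, so
$$f(u\tilde h)=\begin{cases}a_1(u^2+2/u)+a_2(u^4+4/u),&a_1\ge0,\\[2pt] \tfrac12|a_1|(u^4-2u^2)+\tfrac14a_3(u^4+4/u),&a_1<0.\end{cases}$$
Changing $-2u^2$ to $2u^2$ gives $f^+$. Each bracket has its only minimum at $u=1$. Its excess over that minimum, divided by the sum of the corresponding bracket of $f^+$ at $u$ and at $1$, has positive limits at $0$ and $\infty$. Hence, for each $\delta>0$, there is $c_\delta>0$ with
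$$f(u\tilde h)-f(\tilde h)\ge c_\delta\{f^+(u\tilde h)+f^+(\tilde h)\}\qquad\text{for }|u-1|\ge\delta.$$
With (2.11), this gives $h_{opt}\sim\tilde h$. Finally, $z=\tilde h/h_\circ$ solves
$$z^5+\beta z^3=1,\qquad \beta=b/(2B^2h_\circ^2).\tag{2.12}$$
The root is continuous and strictly decreasing in $\beta$, and it equals one at $\beta=0$. $\square$

The usual short-range models satisfy (C1) with $\mathcal B$ trivial.

* Consider a Neyman-Scott process with Poisson cluster sizes and a radially nonincreasing offspring density $p_0$. Then $c_k$ is a multiple of $\int\prod_ip_0(|x_i-y|)\,\mathrm dy$. Splitting the integral according to the $x_j$ nearest to $y$ bounds it by $\sum_j\prod_{i\ne j}p_0(|x_i-x_j|/2)$. This covers the Thomas and Matérn cluster processes.
* For a log-Gaussian Cox process with covariance $C$, $c_k/\lambda^k$ is the sum over connected graphs of $\prod_{ij}\{e^{C(|x_i-x_j|)}-1\}$. So $|C|\le\phi$ suffices.
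* For a determinantal process, $c_k$ is a signed sum of cyclic products of the kernel. It suffices that $\phi$ dominate the modulus of the kernel.

For these models (C3) holds with $\psi=0$, so $V=b=0$. Under (C2), at any strength of clustering,
$$\mathrm{MSE}(h)=B^2h^4+\frac v{|W|h}+o\Big(h^4+\frac1{|W|h}\Big).\tag{2.13}$$

This also corrects the constants of Jang and Loh (2017). Their $A_0$ corresponds to $6B$ and their $|W_0|$ to $s_dr_0^{d-1}|W|$. In their case, $\xi_0\to0$ and $\lambda_R=\lambda$, the two terms of (2.13) become $A_0^2h^4/36$ and $4/(\lambda^2|W_0|h)$. The first is a quarter of theirs, because the boxcar kernel has second moment $1/3$. The second is eight times theirs: ordered pairs contribute a factor 2 and the random catalog a factor 4. The optimal bandwidth is therefore twice the one in their equation (2.3).

## 3. Study of a Power-Law Model

Let $Y$ be a centered, stationary and isotropic Gaussian field with covariance $C(t)\sim ct^{-\gamma}$ as $t\to\infty$, where $c>0$ and $0<\gamma<d$. Assume that $C(|x|)$ has continuous partial derivatives up to order six, all $O\{(1+|x|)^{-\gamma}\}$. Let $N$ be the Cox process with random intensity $\lambda\Lambda$, where
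$$\Lambda(x)=1-\theta+\theta e^{Y(x)-C(0)/2},\qquad 0<\theta\le1.\tag{3.1}$$
This is a log-Gaussian Cox process together with a fraction $1-\theta$ of unclustered points. Its 2PCF is $\xi=\theta^2(e^C-1)\sim\theta^2cr^{-\gamma}$.

Take $\mathcal B=\sigma(Y)$. Then $c_k=0$ for $k\ge2$, and (C1) and (C2) hold. For (C3) we use the Gaussian Poincaré inequality (Pisier (1986)). For a Gaussian vector $X$ with covariance $\Sigma$, and a smooth $f$ whose gradient grows at most exponentially, it states that
$$\|f(X)-\mathsf Ef(X)\|_p^2\le K_p\|\nabla f(X)^{\top}\Sigma\nabla f(X)\|_{p/2},\qquad p\ge2.$$
Each field $F(x)$ in (C3) is a centered function of this type of $Y(x)$ and $\partial_s^jY(x+s\omega)$, $j\le3$. The covariances between these vectors at $x$ and at $y$ are $O\{(1+|x-y|)^{-\gamma}\}$. By Minkowski's inequality,
$$\Big\|\sum_ia_iF(x_i)\Big\|_p^2\le K_p\sum_{i,j}|a_ia_j|(1+|x_i-x_j|)^{-\gamma}.$$
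As $F$ is continuous in $L^p$, we may pass to integrals. Thus (C3) holds with $\psi(t)=K(1+t)^{-\gamma}$, and in every $L^p$. Conditions (C1) and (C3) still hold if the unclustered points are replaced by an independent Neyman-Scott process as in Section 2, since $H_s$ is unchanged. Theorem 1 therefore allows a pole at the origin together with a power-law tail.

We now compute $V$ and $b$ for (3.1). Put
$$Z=\frac1{|W|}\int_WY,\qquad Z_2=\frac1{|W|}\int_W\{Y^2-C(0)\},\qquad \sigma^2=\mathsf EZ^2,$$
and let $\kappa(x,y)=|x-y|^{-\gamma}$ on $W_1^2$. Let $Y_*$ be $Y(x)$, $Y(x+s\omega)$ or their mean. Take $j=1$, or $j=2$ if $2\gamma<d$. After rescaling to $W_1$, dominated convergence shows that any two averages of the form $\langle Y_*^j\rangle_0$ or $\langle Y_*^j\rangle_{r_0}$ have covariance asymptotic to $j!\,c^jn^{-j\gamma}\iint\kappa^j$. Hence $\sigma^2\sim cn^{-\gamma}\iint\kappa\asymp\epsilon_0^2$, and
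$$\langle Y_*\rangle_{r_0}=Z+o_{L^2}(\sigma),\qquad \langle Y_*^2-\mathsf EY_*^2\rangle_{r_0}=Z_2+o_{L^2}(\sigma^2),\tag{3.2}$$
the second relation for $2\gamma<d$.

For a centered Gaussian variable $U$, the Hermite expansion is
$$e^{U-\mathsf EU^2/2}=1+U+\tfrac12(U^2-\mathsf EU^2)+\cdots.$$
For jointly Gaussian $U$ and $U'$, the remainders after order $j$ have covariance $\sum_{i>j}(\mathsf EUU')^i/i!$. When $U$ is $Y_*$ or $2Y_*$ and $j\gamma<d$, window averages of these remainders therefore have variance
$$O\Big\{n^{-d}\int_0^nt^{d-1}(1+t)^{-(j+1)\gamma}\,\mathrm dt\Big\}=o(\sigma^{2j}).$$
This is the reduction principle used by Dobrushin and Major (1979). Taking $j=1$ and using (3.2), we find, up to $o_{L^2}(\sigma)$,
$$X_0=X_1=\theta Z,\qquad \Gamma(s)-g(s)=2\{\theta+\xi(s)\}Z .$$
The error in the last relation, divided by $\sigma$, tends to zero in $L^2$ for each $s$ and has a bounded third derivative. Central differences with an arbitrarily small fixed step show that its first two derivatives at $r_0$ also tend to zero. Hence $X_3=2BZ+o_{L^2}(\sigma)$.

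All these errors are $O_{L^8}(\sigma)$, so by interpolation they are $o_{L^4}(\sigma)$. Substitution in (2.5) gives
$$\Delta_1=2(1-\theta)\xi_0Z+o_{L^2}(\sigma),\qquad \Delta_2=\{3g_0\theta^2-4\theta(\theta+\xi_0)\}Z^2+o_{L^2}(\sigma^2).$$
Also $\Delta_3=O_{L^2}(\sigma^3)$ and $\tilde B-B=2(1-\theta)BZ+o_{L^2}(\sigma)$. Since $\mathsf E\Delta_1=0$,
$$V=4(1-\theta)^2\xi_0^2\sigma^2+o(\sigma^2),\qquad b=2qB\sigma^2+o(\sigma^2),\qquad q=(7\theta^2-12\theta+4)\xi_0-\theta^2.\tag{3.3}$$

For $\theta=1$ we have $q=-g_0$, and the leading term of $V$ vanishes. If also $2\gamma<d$, we can take $j=2$. By symmetry, $\langle Y(x+r_0\omega)\rangle_{r_0}=\langle Y\rangle_{r_0}$. The argument for (2.3) shows that this average is $Z+O_{L^2}(\sigma/n)$, and $\sigma/n=o(\sigma^2)$. Thus, up to $o_{L^2}(\sigma^2)$,
$$X_0=X_1=Z+Z_2/2,\qquad X_2=2g_0(Z+Z_2),\qquad \Xi-\xi_0=g_0(Z_2-Z^2).$$
Now $Z_2-Z^2=|W|^{-1}\int_W(Y-Z)^2-C(0)$. Its mean is $-\sigma^2$, and its variance is twice the average squared covariance of $Y-Z$ over $W^2$. Let
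$$\kappa_c(x,y)=\kappa(x,y)-\int\kappa(x,\cdot)-\int\kappa(\cdot,y)+\iint\kappa .$$
This function is not zero, because $\kappa$ is unbounded while its marginal integrals are bounded. Since $n^\gamma C(n|x-y|)\to c\kappa$ in $L^2(W_1^2)$,
$$V\sim g_0^2\sigma^4(1+\rho_\gamma),\qquad \rho_\gamma=2\iint\kappa_c^2\Big/\Big(\iint\kappa\Big)^2.\tag{3.4}$$

**Theorem 2.** *In model (3.1), suppose that $B\ne0$.*

*(a) If $\gamma>2d/5$, then $h_{opt}\sim h_\circ$. If $\gamma>4d/5$, then (2.13) holds as well.*

*(b) If $\gamma\le2d/5$ and $q\ne0$, then $h_{opt}/h_\circ$ does not tend to one. We have $h_{opt}\asymp n^{-(d-\gamma)/3}$ when $qB>0$, and $h_{opt}\asymp n^{-\gamma/2}$ when $qB<0$.*

*(c) If $\gamma<2d/5$, $\theta=1$ and $B>0$, then*
$$\frac{\mathrm{MSE}(h_\circ)}{\mathrm{MSE}(h_{opt})}\to1+\frac1{\rho_\gamma},$$
*and this limit tends to infinity as $\gamma\downarrow0$.*

*Proof.* Note that $2d/5<d-1$. If $\gamma>2d/5$, then $\epsilon^2=o(|W|^{-2/5})$. If $\gamma>4d/5$, then also $V=o(|W|^{-4/5})=o(h^4+\eta^2)$. Theorem 1 gives (a).

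In (b), $\epsilon^2\asymp|b|\asymp n^{-\gamma}$ by (3.3), so Theorem 1(b) applies. The number $\beta$ in (2.12) has a nonzero limit, which is infinite unless $\gamma=2d/5$. The claims follow because $z\sim\beta^{-1/3}$ as $\beta\to\infty$ and $z\sim|\beta|^{1/2}$ as $\beta\to-\infty$.

In (c), $h_\circ=o(\sigma)$ and $h_{opt}^2\sim g_0\sigma^2/B$. By (2.8),
$$\mathrm{MSE}(h_\circ)=V+o(\sigma^4),\qquad \mathrm{MSE}(h_{opt})=V-g_0^2\sigma^4+o(\sigma^4).$$
Now use (3.4). As $\gamma\downarrow0$, $\kappa\to1$ in $L^2$, so $\rho_\gamma\to0$. $\square$

In (c), the optimal bin is wide enough for the smoothing bias to cancel the integral constraint. The hypothesis $B>0$ is easily met. For $\theta=1$ we have $6B=g_0\{C''+C'^2+2(d-1)C'/r_0\}$, with derivatives taken at $r_0$. If $C'(r_0)\ne0$, this becomes positive when $C$ is multiplied by a large constant.

## 4. Selecting the Bandwidth from Data

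The error $\Xi-\xi_0$ does not depend on $h$, so it cancels in the difference of two estimates. With the pilot bandwidth $h_p=|W|^{-1/9}$, put
$$\hat B=(\hat\xi_{2h_p}-\hat\xi_{h_p})/(3h_p^2).$$
Obtain $\hat v$ from (2.2) by substituting $N_D/|W|$ for $\lambda$ and $\hat\xi_{h_p}$ for $\xi_0$. Let $\mathcal H$ consist of the numbers $|W|^{-1/5}e^{j/\log n}$, $j\in\mathbb Z$, that lie within a factor $\log n$ of $|W|^{-1/5}$. Let $\hat h$ be the point of $\mathcal H$ nearest, on the log scale, to $\{\hat v/(4\hat B^2|W|)\}^{1/5}$. If this quantity is not a positive real number, take $\hat h=|W|^{-1/5}$. The rule uses neither $\gamma$ nor a parametric reference model.

**Theorem 3.** *Assume (C1)–(C3) with $\psi(t)=K(1+t)^{-\gamma}$ for some $\gamma>2d/5$, and $\liminf|B|>0$. Then $\hat h/h_{opt}\to1$ in probability, and*
$$\mathsf E(\hat\xi_{\hat h}-\xi_0)^2\big/\,\mathrm{MSE}(h_{opt})\to1 .$$

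*Proof.* Theorem 1 gives $h_{opt}\sim h_\circ$. By (2.1) and (2.4), $\hat B=B_n+O_{L^2}(\epsilon+h_p^2)$ for a nonrandom $B_n=B+o(1)$. By the same relations and (S.2) below, $\hat\xi_{h_p}-\xi_0$ and $N_D/|W|-\lambda$ are also $O_{L^2}(\epsilon+h_p^2)$.

Chebyshev's inequality gives $\alpha>0$ and an event $A$ of probability $O(n^{-\alpha})$ outside which all three errors are at most $n^{-\alpha}$. The grid spacing on the log scale is $1/\log n$. So, outside $A$, $\hat h$ takes one of two nonrandom values, both asymptotic to $h_\circ$. For either value $h$, (2.1), (2.2) and (2.4) give
$$\|\hat\xi_h-\hat\xi_{h_{opt}}\|_2=o(|W|^{-2/5}).$$

Uniformly over $h\in\mathcal H\cup\{h_{opt}\}$, we have $\|\hat\xi_h-\Xi\|_3=O(|W|^{-2/5}\log^2n)$. The grid has $O(\log^2n)$ points. By Hölder's inequality,
$$\|(\hat\xi_{\hat h}-\hat\xi_{h_{opt}})1_A\|_2=O(|W|^{-2/5}\log^4n)\,\mathsf P(A)^{1/6}=o(|W|^{-2/5}).$$
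By (2.7), $\mathrm{MSE}(h_{opt})$ is at least a constant times $|W|^{-4/5}$, and the result follows. $\square$

We next show that no other method avoids the thresholds $4d/5$ and $2d/5$. Let $Y$ have spectral density proportional to
$$|u|^{\gamma-d}(1+|u|^2)^{-5}.\tag{4.1}$$
Its covariance is a multiple of the convolution of $|x|^{-\gamma}$ with a positive Bessel kernel, whose derivatives up to order six are continuous and decay exponentially. Hence $C>0$ and the assumptions of Section 3 hold.

Let $P_\mu$ be the law of $(D,R)$ when $Y$ is replaced by $Y+\mu$ in (3.1). Take a smooth, compactly supported $\chi$ equal to one on $W_1$. The squared Cameron-Martin norm of $\chi(\cdot/n)$ is proportional to
$$n^d\int|\hat\chi(u)|^2\,|u/n|^{d-\gamma}(1+|u/n|^2)^5\,\mathrm du=O(n^\gamma).$$
The likelihood ratio of a Gaussian shift has second moment equal to the exponential of the squared norm of the shift. The data depend on $Y$ only through its values in $W$. By the Cauchy-Schwarz inequality, every event $A$ therefore satisfies
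$$P_\mu(A)\le P_0(A)^{1/2}\exp(K\mu^2n^\gamma).\tag{4.2}$$

For $\theta=1$, let $P'$ be the mixture of the $P_\mu$ over $\mu=\sigma\zeta-\sigma^2/2$, with $\zeta$ standard normal. This is the log-Gaussian Cox model with covariance $C+\sigma^2$. It depends on $n$, but it satisfies (C1)–(C3) uniformly with the same $\gamma$, because $\sigma^2\le K(1+|x-y|)^{-\gamma}$ on $W^2$.

**Theorem 4.** *Consider model (3.1) with spectral density (4.1).*

*(a) If $\theta<1$, then for every sequence of estimators of the 2PCF at $r_0$, the larger of the MSEs under $P_0$ and $P_\sigma$ is eventually at least a positive multiple of $n^{-\gamma}$. For $\gamma<4d/5$, no estimator has MSE of order $|W|^{-4/5}$ under both laws.*

*(b) If $\theta=1$, $B\ne0$ and $\gamma\le2d/5$, then no selector $\hat h$ satisfies $\hat h/h_{opt}\to1$ in probability under both $P_0$ and $P'$, where $h_{opt}$ is the optimal bandwidth of the respective law.*

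*Proof.* We use Le Cam's two-point argument. By (4.2) and dominated convergence, events whose $P_0$-probability tends to zero also have vanishing probability under $P_\sigma$ and $P'$.

(a) The law $P_\sigma$ is model (3.1) with another intensity and with $\theta$ replaced by $\theta e^\sigma/(1-\theta+\theta e^\sigma)$. Its 2PCF at $r_0$ therefore differs from $\xi_0$ by an amount of exact order $\sigma$. Suppose that an estimator has MSE $o(\sigma^2)$ under $P_0$ along a subsequence. Along that subsequence it is within $o(\sigma)$ of $\xi_0$ in probability under both laws. Its MSE under $P_\sigma$ is then at least of order $\sigma^2$.

(b) Denote quantities under $P'$ by primes, so that $g_0'=e^{\sigma^2}g_0$, $B'\sim B$ and $v'\sim v$. Multiplying $\Lambda$ by a spatially constant factor changes neither $\Xi$ nor $\tilde B$. By (2.6) and (3.3),
$$b'=b-2g_0(e^{\sigma^2}-1)\,\mathsf E\tilde B\sim2b .$$
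Theorem 1(b) thus applies to both laws, and $\beta'\sim2\beta$ in (2.12). The limit of $\beta$ is nonzero, possibly infinite, so $h'_{opt}/h_{opt}$ has a limit other than one. If $\hat h/h_{opt}\to1$ under $P_0$, the same holds under $P'$. Hence $\hat h/h'_{opt}$ does not tend to one under $P'$. $\square$

## 5. Conclusion

Under (C1)–(C3), the AMSE approach does not need weak clustering. For the power-law model (3.1), with $B$ and $q$ nonzero, there are three regimes. Above $\gamma=4d/5$, both the two-term AMSE and the fifth-root rule hold. Between $2d/5$ and $4d/5$, the rate $|W|^{-4/5}$ can be unattainable, but the rule is still optimal and can be estimated. At and below $2d/5$, the rule must be replaced by (2.9).

In three dimensions the thresholds are 2.4 and 1.2. The exponent 1.6 used by Jang and Loh (2017) lies in the middle regime.

The results are asymptotic. They are restricted to convex windows, the boxcar kernel, bounded intensities and a smooth background. They do not identify the optimal bandwidth when $B=0$, or when $\epsilon^2$ is of larger order than both $|b|$ and $|W|^{-2/5}$.

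## Supplementary Materials

We derive (2.1) and (2.2), using a conditional form of the cumulant method for pair sums; compare Heinrich and Klein (2014).

**Cumulants.** Regard $D\cup R$ as one process with two marks. Given $\mathcal B$, its factorial cumulant densities are $c_k$ for $k$ data points, $\lambda_R$ for one catalog point, and zero otherwise.

Expand a product of $m$ pair counts according to which points coincide, and expand each product density into cumulant densities. The conditional moment becomes a finite sum of integrals
$$\int_{W^\nu}\prod_{l=1}^mk_h(x_{i_l},x_{j_l})\prod_{J\in\Pi}c_{|J|}(x_J)\,\mathrm dx,\qquad i_l\ne j_l,\quad 2\le\nu\le2m,\tag{S.1}$$
where $\Pi$ is a partition of the $\nu$ vertices and marks are suppressed. Each integral factorizes over the connected components formed by the $k_h$-edges and the blocks of $\Pi$. By the moment-cumulant relation, the conditional joint cumulant is the sum of the connected terms.

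By (C1) and Hölder's inequality, the $L^p$ norm of a connected term is at most a constant times a sum of integrals in which each block is replaced by a tree of $\phi$-edges. Put
$$\|\phi\|_*=\int\phi(|x|)\,\mathrm dx+\sup_{t\ge r_0/(4m)}\phi(t).$$
We claim that each such integral is at most $K|W|h$ times the product of the norms $\|\cdot\|_*$ of its $\phi$-edges, even if these edges carry different nonnegative functions. There are two cases.

* Suppose that $\Pi$ has several blocks. Extend the forest of $\phi$-edges to a spanning tree using $k_h$-edges, and bound the other $k_h$-edges by one. Integrate the leaves successively. At least one $k_h$-edge is used, and it contributes $O(h)$.
* Suppose that $\Pi$ has one block. Keep one $k_h$-edge and integrate out the vertices off the $\phi$-path joining its ends. The path gives a convolution evaluated at distance at least $r_0/2$. Some step of the path has length at least $r_0/(4m)$, so the convolution is at most a constant times the product of the norms. The retained edge contributes $O(h)$.

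This proves the claim. All conditional cumulants of pair counts are therefore $O_{L^p}(|W|h)$. Those of $N_D$ are linear combinations of the integrals $\int_{W^k}c_k$, and so are $O_{L^p}(|W|)$. Those of $N_R$ equal $\lambda_R|W|$. Define
$$T_1=\frac{DD}{\lambda^2Q_h},\quad T_2=\frac{DR}{\lambda\lambda_RQ_h},\quad T_3=\frac{RR}{\lambda_R^2Q_h},\quad T_4=\frac{N_D}{\lambda|W|},\quad T_5=\frac{N_R}{\lambda_R|W|}.$$
Their conditional means are $t_1$, $t_2$, $t_3=1$, $t_4=\bar\Lambda$ and $t_5=1$, all with bounded moments. A central moment of order $2j$ is a sum of products of at most $j$ cumulants. Hence, for every $p$,
$$T_i-t_i=O_{L^p}(\eta)\quad(i\le3),\qquad T_i-t_i=O_{L^p}(|W|^{-1/2})\quad(i=4,5).\tag{S.2}$$

**Covariances.** Take $m=2$, with bandwidths $h\le h'$ and $h'/h\to1$. We show that the terms with $\nu\ge3$ are $o_{L^p}(|W|h)$. Split $\phi=\phi_1+\phi_2$, where $\phi_1=\phi1_{[1/a,a]}$. Then $\|\phi_2\|_*\to0$ as $a\to\infty$, and by the claim the integrals containing $\phi_2$ are at most $K|W|h\|\phi_2\|_*$.

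In an integral containing no $\phi_2$, the integrand is bounded and all vertices lie within a bounded distance of each other. Two distinct edges are confined to shells of volume $O(h)$. For fixed $a$, such an integral is therefore $O(|W|h^2)$. Letting $h\to0$ and then $a\to\infty$ proves the assertion.

The terms with $\nu=2$ arise when both counts use the same pair, which requires counts of the same type. They sum to twice the conditional mean of $DD$, the conditional mean of $DR$, or twice the mean of $RR$, each at bandwidth $h$. Up to $o_{L^p}(\eta^2)$, the conditional covariance matrix between $(T_1,T_2,T_3)$ at $h$ and at $h'$ is thus
$$Q_{h'}^{-1}\operatorname{diag}\left(\frac{2t_1}{\lambda^2},\ \frac{t_2}{\lambda\lambda_R},\ \frac2{\lambda_R^2}\right).\tag{S.3}$$

**Linearization.** Put $T_6=T_4-(\lambda|W|)^{-1}$ and $T_7=T_5-(\lambda_R|W|)^{-1}$, with $t_6=t_4$ and $t_7=1$. On the event $\Omega=\{T_3\ge1/2,\ T_6\ge\bar\Lambda/2\}$,
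$$\hat\xi_h=\Phi(T)=1+\frac{T_1T_5T_7}{T_3T_4T_6}-\frac{2T_2T_7}{T_3T_4},$$
and $\Phi(t)=\Xi_h$. Define
$$M_h=\sum_{i=1}^7\partial_i\Phi(t)\{T_i-\mathsf E(T_i\mid\mathcal B)\}.$$
This variable has conditional mean zero and is $O_{L^p}(\eta)$. On $\Omega$, the second derivatives of $\Phi$ along the segment from $t$ to $T$ are dominated by a variable with bounded moments of all orders. Also $|\mathsf E(T_i\mid\mathcal B)-t_i|\le K/|W|$. Taylor's theorem and (S.2) give the remainder in (2.1) on $\Omega$.

Markov's inequality, applied to $|T_3-1|$ and $|T_6-\bar\Lambda|/\bar\Lambda$, gives $\mathsf P(\Omega^c)=O(\eta^p)$ for every $p$. Since $\eta\le|W|^{-1/4}$, this probability decays faster than every power of $|W|$. We always have $|\hat\xi_h|\le1+2N_R^2$, whose moments grow polynomially. By Hölder's inequality the contribution of $\Omega^c$ is negligible, which proves (2.1).

By (S.2), the terms of $M_h$ with $i\ge4$ are $o_{L^p}(\eta)$. The coefficients of the first three terms are $\bar\Lambda^{-2}$, $-2\bar\Lambda^{-1}$ and $1-\Xi_h$. The calculation leading to (2.4), which does not use (2.1) or (2.2), shows that $t_1-g_0$, $t_2-1$ and $\bar\Lambda-1$ tend to zero in probability. By the moment bounds, they tend to zero in every $L^p$. Combining these coefficients with (S.3) and $Q_{h'}\sim2hs_dr_0^{d-1}|W|$ gives (2.2). $\square$
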